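\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\par\nobreak\smallskip\noindent\ignorespaces}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Eigenvalue degeneracy in discrete random matrices \\ of bounded mean degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multiple eigenvalues of the adjacency matrix of the Erd\H{o}s-R\'enyi graph $G(N,d/N)$ for an arbitrary fixed $d>1$. The edges may carry independent, identically distributed weights taking finitely many non-zero integer values, one of which is $1$. We prove that, with probability tending to one, every multiple eigenvalue has an eigenvector supported on $O(\log N)$ vertices. Outside a fixed finite set of eigenvalues, such eigenvectors span a subspace of codimension at most one in each eigenspace. As a consequence, the limiting proportion of simple eigenvalues is determined.
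\end{abstract}

\medskip
Keywords: \par
eigenvalue degeneracy; sparse random matrices; random graphs; quantum percolation.

\section{Introduction}

A double eigenvalue of a real symmetric matrix is a coincidence of codimension two \cite{NW}, so it is not expected in a random matrix without a reason. For dense matrices with discrete entries, Tao and Vu \cite{TV} proved that all eigenvalues are simple with probability tending to one. Luh and Vu \cite{LV} extended this to $N\times N$ matrices with $N^{a}$ non-zero entries per row, for any fixed $a>0$.

In sparser matrices there are reasons for degeneracy, and one wants to know all of them. Shimura \cite{SH} solved this problem when the non-zero entries are continuously distributed. Only the eigenvalue zero can then be multiple, and whether it is multiple is decided by matchings in the underlying graph. The proof rests on a zero-one law for the discriminant, which fails when the entries have atoms away from the origin. That case is left open in \cite{SH}.

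The basic example is the adjacency matrix of $G(N,d/N)$ with $d$ fixed. Small subgraphs carry eigenvectors, known in quantum percolation as molecular states \cite{KE,CC,BG}. Their repetition makes many non-zero eigenvalues multiple, even inside the giant component. Salez proved that every totally real algebraic integer is an eigenvalue of a finite tree \cite{S1}, and analyzed the atoms of the limiting spectral measure \cite{S2}. Bordenave, Sen and Vir\'ag \cite{BSV} proved that this measure has a continuous part when $d>1$. The multiplicity of zero is understood very precisely \cite{BLS,GKSS}. The limiting measure, however, cannot distinguish multiplicity one from multiplicity $o(N)$. To our knowledge, it was not known whether molecular states are the only cause of degeneracy. The closest result at bounded degree that we know concerns Bernoulli Schr\"odinger operators on finite lattices, where most eigenvalues are simple and all multiplicities are bounded \cite{BS}.

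We now specify the model. Fix $d>1$ and a random variable $\zeta$ with values in a finite set $\cZ\subset\mathbb{Z}\setminus\{0\}$, such that $\PP(\zeta=1)>0$. Let $G$ be $G(N,p)$, $p=d/N$, with an independent copy of $\zeta$ as the weight of each edge, and let $A$ be its weighted adjacency matrix. Put $W_\lambda=\ker(A-\lambda)$. A {\it molecular state} is an eigenvector with at most $C_0\log N$ non-zero entries, and $M_\lambda$ is the span of the molecular states in $W_\lambda$. We write whp for ``with probability tending to one as $N\to\infty$''.

\head{Theorem 1.1}
There are constants $C_0,\kappa>0$ and a finite set $\cE\subset\RR$, depending only on $d$ and the law of $\zeta$, such that the following hold whp.
\par\smallskip\noindent
(1) Every multiple eigenvalue of $A$ has a molecular state.
\par\smallskip\noindent
(2) For every $\lambda\notin\cE$ we have $\dim W_\lambda\leq\dim M_\lambda+1$, and each vector in $W_\lambda\setminus M_\lambda$ has more than $\kappa N$ non-zero entries.
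\par\medskip

The order $\log N$ is optimal. Indeed, for a prime $q$ of order $c\log N$ with $c$ small, $G$ whp has two isolated paths with $q-1$ vertices and unit weights. Their common eigenvalue $2\cos(\pi/q)$ has algebraic degree $(q-1)/2$, so each of its eigenvectors has at least that many non-zero entries.

Let $\mu$ be the limit of the empirical spectral measure of $A$ \cite{KSV}, and let $\mathbb{A}$ be the set of totally real algebraic integers.

\head{Corollary 1.2}
The number of simple eigenvalues of $A$, divided by $N$, converges in probability to $1-\mu(\mathbb{A})$. For $\zeta=1$ this limit is positive.
\par\medskip

As in \cite{TV}, we delete a vertex and ask whether its row is orthogonal to an eigenvector of the remaining matrix. There are up to $N$ eigenvalues to exclude. We show that the orthogonality has probability at most $N^{-1+\eps+o(1)}$ for a suitable row and a non-molecular eigenvector. We gain a further factor $N^{-\gamma}$ from a pendant tree of logarithmic size. Such a tree acts as a diagonal entry with about $N^\gamma$ possible values, and it replaces the continuous variables of \cite{SH}.

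The paper is organized as follows. In \S 2 we show that supports of solutions of the eigenvalue equation are either very small or of linear size. In \S 3 we introduce the pendant trees and obtain a first bound on multiplicities. In \S 4 we study zeros of solutions. In \S 5, which is the main step, we prove that a non-molecular eigenvector rarely repeats its values. There we cut long paths out of the graph, reassemble them at random, and use a spectral gap for $SL_2(\mathbb{Z})$. In \S 6 we prove Theorem 1.1 and Corollary 1.2.

\section{Supports of solutions in sparse random graphs}

Constants $c,C>0$ depend only on $d$ and the law of $\zeta$, and may change from line to line. We fix $\eps\in(0,1/10)$, to be chosen in \S 6, and put
\begin{equation}
L=\log N,\qquad \ell=\lceil L^{0.4}\rceil,\qquad \delta=\exp(-L^{0.2}),\qquad \theta=\delta^3 .
\end{equation}
All graphs have weights in $\cZ$, and all vectors are real. Vectors on a subgraph are extended by zero when necessary.

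For a graph $H$ with matrix $A_H$, put $W_\lambda(H)=\ker(A_H-\lambda)$. Given $H$ and $\lambda$, a {\it source} of a vector $\phi$ is a vertex at which $(A_H-\lambda)\phi\neq0$. Let $S_\lambda(H,Y)$ be the space of vectors with all sources in $Y$. It is the kernel of $A_H-\lambda$ with the rows $Y$ removed. Comparing with the kernel of the transpose gives
\begin{equation}\label{dim}
\dim S_\lambda(H,Y)=|Y|+\dim\{\phi\in W_\lambda(H):\phi|_Y=0\}.
\end{equation}
Let $\cE_r$ be the set of eigenvalues of graphs with at most $r$ vertices. Then $0\in\cE_r$ and $|\cE_r|\leq e^{Cr^2}$, and $\bigcup_r\cE_r=\mathbb{A}$ by \cite{S1}. Two observations are used repeatedly. If $\lambda\notin\cE_r$, each connected component of the support of $\phi$ either contains a source or has more than $r$ vertices. A vertex outside the support with exactly one neighbor in it is a source.

\head{Definition 2.1}
The {\it core} of $G$ is its largest subgraph of minimum degree at least two. A {\it junction} is a vertex of degree at least three in the core. The set of junctions is $J$, and $\nu$ is the probability measure on $J$ proportional to the degree in the core. A {\it link} is a path in the core whose ends, possibly equal, are its only junctions, together with the trees hanging from its other vertices. The vertices of a link other than its ends are {\it inner}. A link is {\it special} if its weights are all $1$ and it consists of a path $y,v_1,v_2,v_3,y'$ and exactly two leaves, each attached to $v_1$ or $v_3$.
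\par\medskip

We use the theorem of Ding, Lubetzky and Peres \cite{DLP}. Their model starts from a random multigraph of minimum degree at least three with $\Theta(N)$ vertices and edges. The edges are replaced by paths of independent geometric lengths, and an independent subcritical Poisson Galton-Watson tree is attached to every vertex. The parameters depend only on $d$. Any property holding whp in this model holds whp for the giant component of $G(N,d/N)$. Adding independent weights preserves this statement.

\head{Proposition 2.2}
The following hold whp.
\par\smallskip\noindent
(1) All degrees are at most $L$, and the sum of their squares is at most $CN$. Only $N^{o(1)}$ vertices have a cycle in their ball of radius $L^{0.95}$.
\par\smallskip\noindent
(2) The set $J$ lies in the giant component and $|J|\geq cN$. All components of $G-J$ have at most $CL$ vertices. For each fixed $a>0$ there is a constant $r$ such that those with more than $r$ vertices cover at most $aN$ vertices.
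\par\smallskip\noindent
(3) A proportion at least $2c_0$ of the links are special, where $c_0>0$ is a constant.
\par\smallskip\noindent
(4) Every partition of the giant component into two sets of size at least $s$ is crossed by at least $cs/L^2$ edges.

\head{Proof}
Item (1) consists of standard moment estimates. Items (2) and (3) follow from the law of large numbers in the model of \cite{DLP}, and the classical description of the components other than the giant. Item (4) follows from the bound $O(L^2)$ on the mixing time of the giant component \cite{FR,BKW}, since the mixing time is at least a constant times the inverse conductance. \qed
\par\medskip

Call a vertex set $S$ {\it linked} if it becomes connected when vertices at distance at most two are joined. A non-empty linked set $S$ in $G$ is a {\it cluster} if $|S|\leq\kappa N$ and
\[
\#\{\mbox{components of }G[S]\}+\#\{v\notin S: v\mbox{ has exactly one neighbor in }S\}\leq\kappa|S|.
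\]

\head{Lemma 2.3}
If $\kappa>0$ is small enough, the expected number of clusters of size $s$ is at most $Ne^{-cs}$.

\head{Proof}
A cluster becomes connected after adding $b\leq\kappa s$ vertices. The expected number of choices of the cluster's vertex set, the added vertices and a spanning tree in $G$ is at most
\[
\binom{N}{s+b}\binom{s+b}{b}(s+b)^{s+b-2}p^{s+b-1}\leq N(ed)^{s+b}\binom{s+b}{b}.
\]
Independently of the tree, the number of other vertices with exactly one neighbor in $S$ is binomial with mean $(1-O(\kappa))ds$. It is at most $\kappa s$ with probability at most $\exp\{-(d-o_\kappa(1))s\}$, where $o_\kappa(1)\to0$ as $\kappa\to0$. Summing over $b$ gives $N(de^{1-d}+o_\kappa(1))^s$, and $de^{1-d}<1$. \qed
\par\medskip

Fix such a $\kappa$, and fix $C_0$ so that whp every cluster has at most $C_0L$ vertices. A vector is {\it extended} if it has more than $\kappa N$ non-zero entries. Let $D$ consist of the vertices in or adjacent to a cluster of size at least $\ell/5$, and the vertices with a cycle in their ball of radius $L^{0.95}$.

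\head{Lemma 2.4}
There are constants $r_1,\sigma>0$ such that the following hold whp.
\par\smallskip\noindent
(1) If $\lambda\notin\cE_{r_1}$, every vector in $W_\lambda\setminus M_\lambda$ is extended.
\par\smallskip\noindent
(2) If $\lambda\notin\cE_{r_1}$, every extended vector with at most $N/L$ sources is non-zero on at least $\sigma N$ junctions.
\par\smallskip\noindent
(3) We have $|D|\leq Ne^{-c\ell}$. A link with an end outside $D$ has fewer than $\ell$ inner vertices. If $\lambda\notin\cE_\ell$, then $M_\lambda$ vanishes at each vertex outside $D$ and at all its neighbors.

\head{Proof}
Take $r_1\geq1/\kappa$. Split the support of a non-extended eigenvector into maximal linked sets. The restriction to each is an eigenvector, and each is a cluster by the two observations above. This proves (1). If $\lambda\notin\cE_\ell$, these clusters have more than $\ell$ vertices, which gives the last claim of (3). The bound on $|D|$ follows from Lemma 2.3, Markov's inequality and Proposition 2.2(1). The inner vertices of a link form a cluster once there are at least $3/\kappa$ of them. This completes (3).

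For (2), enlarge $r_1$ so that the components of $G-J$ with more than $r_1$ vertices cover at most $\kappa N/4$ vertices. Let $T$ be the set of junctions in the support. A smaller component of $G-J$ meeting the support contains a source or is adjacent to $T$. Hence $|T|+r_1\sum_{v\in T}\deg v\geq\kappa N/2$. The Cauchy-Schwarz inequality and Proposition 2.2(1) give $|T|\geq\sigma N$. \qed

\head{Definition 2.5}
Let $Y$ be a vertex set disjoint from $D$, and let $G'$ be obtained from $G$ by deleting some edges, possibly none. The pair $(G',Y)$ is {\it admissible} if the following hold. Each deleted edge has one end in $Y$, and its other end is in $Y$ or in a component of $G'$ with at most $\ell$ vertices. Each $y\in Y$ loses at most two edges and lies in a component of $G'$ with more than $\ell$ vertices. Distinct vertices of $Y$ are at distance more than $\ell$ in $G'$.

\head{Lemma 2.6}
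Whp, for every admissible pair and every $\lambda\notin\cE_\ell$, we have $M_\lambda\subset S_\lambda(G',Y)$, and every other vector of $S_\lambda(G',Y)$ is extended.

\head{Proof}
The inclusion follows from Lemma 2.4(3). Let $\phi\in S_\lambda(G',Y)$ be non-extended. It vanishes on the components of $G'$ with at most $\ell$ vertices. Let $S$ be a maximal linked subset of its support, with distances measured in $G'$. Suppose that $a\geq1$ vertices of $Y$ lie in $S$ or are adjacent to it in $G'$.

We claim that $|S|\geq a\ell/5$. If $a\geq2$, each of these vertices is joined to another by a path with at least every second vertex in $S$. Their balls of radius $\lfloor\ell/2\rfloor$ are disjoint, and each contains at least $\ell/5$ vertices of $S$. If $a=1$ and $|S|\leq\ell$, every component of $G'[S]$ contains a source. Thus $S$ is connected and contains the vertex $y\in Y$ in question. By admissibility $S$ has an outside neighbor in $G'$. This neighbor is not a source, so it has two neighbors in $S$. The resulting cycle puts $y$ in $D$, a contradiction. The claim follows.

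Now $G[S]$ has at most $a+|S|/\ell$ components, and at most $3a$ outside vertices have exactly one $G$-neighbor in $S$. Thus $S$ is a cluster of size at least $\ell/5$, contradicting $Y\cap D=\emptyset$. Hence $\phi$ vanishes on $Y$ and on its neighbors. It belongs to $W_\lambda$, and Lemma 2.4(1) applies. \qed
\par\medskip

To take union bounds over all $\lambda$, we use an elementary count of zero patterns (compare \cite{RBG}). Let $P(x)$ be a matrix with at most $N$ columns and $\cX$ a finite non-empty set of row vectors, all entries being real polynomials of degree at most $N$. Put $K(\lambda)=\ker P(\lambda)$. The {\it pattern} of a vector or subspace at $\lambda$ is the set of $X\in\cX$ such that $X(\lambda)$ annihilates it.

\head{Lemma 2.7}
(1) As $\lambda$ varies, $K(\lambda)$ has at most $3N^2|\cX|$ patterns.
\par\smallskip\noindent
(2) Consider all $\lambda$ for which the functionals $X(\lambda)$ have rank at most $\rho$ on $K(\lambda)$. The vectors in these spaces have at most $3N^2|\cX|\sum_{i\leq\rho}\binom{|\cX|}{i}$ patterns in total.

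\head{Proof}
The rank of $P(\lambda)$ is constant outside at most $N^2$ points, and the same holds after appending any one row $X(\lambda)$. This gives (1). For (2), choose at most $\rho$ members of the pattern of a vector which span that pattern on $K(\lambda)$, and append them to $P$. The new kernel has the same pattern as the vector, so (1) applies. \qed

\section{Pendant trees and a first bound on multiplicities}

We treat separately the range $\lambda^2\geq18$, for which we put $(j_-,j_+)=(1,11)$, and the range $0<\lambda^2<18$, for which we put $(j_-,j_+)=(21,31)$. In both cases $|\lambda^2-2-j_\pm|\geq5$. Until the end of the proof of Theorem 1.1(2), one range is fixed and $\lambda$ always belongs to it.

\head{Definition 3.1}
A {\it comb of order $n$} is a path $v_1,\dots,v_{4n}$ with $j_i$ leaves attached to $v_{2i}$, where $\{j_{2i-1},j_{2i}\}=\{j_-,j_+\}$ for $i=1,\dots,n$. All weights are $1$ and the root is $v_1$. The sequence $(j_i)$ is its {\it type}. Attaching the comb at a vertex $y$, its {\it foot}, means joining $y$ to $v_1$ with weight $1$.
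\par\medskip

There are $2^n$ types. As rooted trees they have the same number of vertices and the same number of automorphisms.

\head{Lemma 3.2}
(1) The number $\lambda$ is not an eigenvalue of a comb. The root entries $g_\tau(\lambda)$ of $(\lambda-A_\tau)^{-1}$ are distinct for distinct types $\tau$ of order $n$.
\par\smallskip\noindent
(2) Attach a comb of order $n$ at a vertex $y$ of a fixed graph. For fixed $\lambda$, at most one type gives an eigenvector with eigenvalue $\lambda$ which is non-zero at $y$.
\par\smallskip\noindent
(3) Attach $m$ combs of order $n$ with independent uniform types to a fixed graph, obtaining at most $N$ vertices. The probability that some eigenspace has rank $m$ on the feet is at most $N2^{-n(m-1)}$.

\head{Proof}
Eliminate the vertices of the comb starting from the far end. Write $(1+w_i)/\lambda$ for the root entry of the inverse for the subtree rooted at $v_{2i-1}$. Schur's formula gives
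\[
w_i=\frac{1}{\lambda^2-2-j_i-w_{i+1}},\qquad w_{2n+1}=-1 .
\]
Thus $|w_i|\leq1/4$ for $i\leq2n$. The pivots $\lambda$, $(1+1/w_i)/\lambda$ and $\lambda/(1+w_i)$ are non-zero. Since $j_+-j_-=10$, the value $w_i$ determines $j_i$ and then $w_{i+1}$. This proves (1).

Eliminating an attached comb adds $g_\tau(\lambda)$ to the diagonal entry at its foot. If $\psi,\psi'$ are eigenvectors for types $\tau,\tau'$, symmetry gives $(g_\tau-g_{\tau'})\psi(y)\psi'(y)=0$. This proves (2).

In the event of (3), for each $i$ there is an eigenvector which is non-zero at the $i$-th foot and zero at the others. It is an eigenvector of the graph with only the $i$-th comb attached. Given the first type, there are therefore at most $N$ choices of $\lambda$, and each determines the other types by (2). \qed
\par\medskip

Consider the combs of order $n\leq\lceil L^{0.9}\rceil$ which hang from junctions of $G$, and let $t$ be their number. By \cite{DLP}, $t\geq e^{-Cn}N$ whp. Condition on their vertex sets and on the graph obtained by removing them. Changing their feet or types preserves the core and the probability of the graph. Hence the feet are independent and uniform on $J$, and the types are independent, uniform and independent of the feet.

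\head{Lemma 3.3}
There is a constant $c_1>0$ for which the following holds with $\eta=c_1/n$. Let $H$ be $G$, or $G$ without its combs of one other order. Let $H^0$ be $H$ without its combs of order $n$. Let a set $\Lambda\subset\RR$ and sets $D_\lambda\subset J$ be determined by $H^0$, with $D_\lambda=\emptyset$ when $W_\lambda(H^0)=0$. Suppose that $W_\lambda(H^0)$ has rank at most $\eta t$ on $J\setminus D_\lambda$ for $\lambda\in\Lambda$.

Then whp, for all $\lambda\in\Lambda$, every vector on $H$ with at most $\eta t$ sources and at least $\sigma N/2$ non-zero entries on $J\setminus D_\lambda$ is non-zero at the feet of more than $\eta t$ combs of order $n$.

\head{Proof}
Suppose $\phi$ violates the conclusion. It vanishes on each comb which contains no source and has a zero at its foot. Hence its restriction to $H^0$ lies in $S_\lambda(H^0,Y)$ for some $|Y|\leq2\eta t$. This space has rank at most $3\eta t$ on $J\setminus D_\lambda$. There are at most $N+1$ different sets $D_\lambda$. By Lemma 2.7(2), given $H^0$, the number of possible supports on $J\setminus D_\lambda$ is at most
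\[
N^C\exp\{5\eta t\log(eN/(\eta t))\}\leq e^{\sigma t/32},
\]
if $c_1$ is small. Here we used $N/t\leq e^{Cn}$. A fixed set of at least $\sigma N/2$ junctions contains the feet of at most $\eta t$ combs with probability at most $e^{-\sigma t/16}$. The union bound finishes the proof. \qed
\par\medskip

Choose a constant $n_0$ such that $\eta_0=c_1/n_0$ satisfies
\begin{equation}\label{n0}
c_0\eta_02^{n_0}\geq8 .
\end{equation}
Put $n_1=\lceil L^{0.9}\rceil$ and $\eta_1=c_1/n_1$. The combs of orders $n_0$ and $n_1$ hanging from junctions are called {\it short} and {\it long}. Their numbers are $t_0=\Theta(N)$ and $t_1=N^{1-o(1)}$ whp. Finally put $u=4\lceil N^{1-\eps/4}\rceil$.

\head{Proposition 3.4}
There is a constant $r_0\geq r_1$ such that, with $\cE=\cE_{r_0}$, the following hold whp.
\par\smallskip\noindent
(1) For $\lambda\notin\cE$ we have $\dim W_\lambda/M_\lambda\leq L^2$, and every extended vector in $W_\lambda$ is non-zero at the feet of more than $\eta_0t_0$ short combs.
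\par\smallskip\noindent
(2) For $\lambda\in\cE_\ell\setminus\cE$ we have $W_\lambda=M_\lambda$.
\par\smallskip\noindent
(3) There are at most $(N\exp(-L^{0.8}))^u$ tuples $Z$ of $u$ distinct vertices such that $(G,Z)$ is admissible and $\dim W_\lambda(G-Z)/M_\lambda\geq u/4$ for some $\lambda\notin\cE_\ell$.

\head{Proof}
Suppose an eigenvalue of a subgraph of $G$ has multiplicity more than $\eta_0t_0$. Its algebraic conjugates have the same multiplicity, and the sum of the squares of all eigenvalues is at most $CN$. It is therefore a totally real algebraic integer of bounded degree with bounded conjugates. There are finitely many such numbers, and we choose $r_0$ so that $\cE$ contains them.

Let $H$ be $G$, or $G$ without its long combs. Lemma 3.3 applies to the short combs of $H$ with $\Lambda=\RR\setminus\cE$ and $D_\lambda=\emptyset$. With Lemma 2.4(2), this gives the second claim of (1). Put $m=\lfloor L^2\rfloor$. Suppose every subspace of $W_\lambda(H)$ of codimension less than $m$ is supported on at least $\sigma N/2$ junctions. Choosing combs successively, we get at least $(\eta_0t_0)^m$ tuples of short combs on whose feet $W_\lambda(H)$ has rank $m$. By Lemma 3.2(3), the conditional expectation of the number of tuples with this property for some $\lambda$ is at most $t_0^mN2^{-n_0(m-1)}$. By (\ref{n0}) and Markov's inequality, whp the supposition fails for all $\lambda\notin\cE$.

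Thus $W_\lambda(H)$ has a subspace of codimension less than $m$ whose support meets $J$ in a set $D_\lambda$ with $|D_\lambda|<\sigma N/2$. For $H=G$ this subspace lies in $M_\lambda$ by Lemma 2.4, proving (1). For the other choice of $H$, the sets $D_\lambda$ allow us to apply Lemma 3.3 to the long combs of $G$. We conclude that whp the following holds.
\begin{quote}
$(*)$ For $\lambda\notin\cE$, every extended vector with at most $u$ sources is non-zero at the feet of more than $\eta_1t_1$ long combs.
\end{quote}

By Lemma 3.2(2), the expected proportion of long combs with foot in the support of some $W_\lambda$, $\lambda\in\cE_\ell$, is at most $|\cE_\ell|2^{-n_1}=o(\eta_1)$. Together with $(*)$ this proves (2).

For (3), put $m=u/4$. If $Z$ is a tuple to be counted, then every vector of $W_\lambda(G-Z)\setminus M_\lambda$ is extended, by Lemma 2.6. By $(*)$ there are at least $(\eta_1t_1/2)^m$ tuples of long combs, disjoint from $Z$, on whose feet $W_\lambda(G-Z)$ has rank $m$. By Lemma 3.2(3), the conditional expectation of the total number of such pairs of tuples is at most $N^ut_1^mN2^{-n_1(m-1)}$. Markov's inequality gives (3). \qed

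\section{Zeros of solutions}

A {\it boundary zero} of $\phi$ is a vertex of the giant component at which $\phi$ vanishes and which has a neighbor in the support. We first show that many boundary zeros force a large level set.

\head{Lemma 4.1}
Whp the following holds for all $\lambda\notin\cE_\ell$. A vector with at most $N^{1-\eps/3}$ sources and at least $\theta N$ boundary zeros takes some non-zero value at least $\theta^4N$ times.

\head{Proof}
Let $\phi$ be a counterexample with source set $Y$. Since $|D|=o(\theta N)$ and balls of radius $\ell$ have $N^{o(1)}$ vertices, there are at least $(\theta N/2)^u$ tuples $Z=(z_1,\dots,z_u)$ of boundary zeros outside $Y$ with $(G,Z)$ admissible. By Proposition 3.4(3), at least half of them satisfy $\dim W_\lambda(G-Z)/M_\lambda<u/4$.

Take such a $Z$, and let $X_i$ be the row of $z_i$ restricted to $G-Z$. These rows annihilate $\phi$ and $M_\lambda$. By (\ref{dim}), they have rank at most $u/2$ on $S_\lambda(G-Z,Y)$. Hence there is a set $I$ of $u/2$ indices such that every $X_i$ annihilates
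\[
K(\lambda)=\{\chi\in S_\lambda(G-Z,Y):X_i\chi=0\mbox{ for }i\in I\}.
\]
Call two vertices equivalent if all vectors of $K(\lambda)$ agree on them. Since $\phi\in K(\lambda)$, each $X_i$ has a non-zero entry at a vertex whose class has size less than $\theta^4N$. It also has at most $L$ non-zero entries.

We bound the expected number of tuples with these properties. Fix $Z,Y,I$ and condition on $G-Z$ and $(X_i)_{i\in I}$. The required property of another row depends only on the pattern of $K(\lambda)$ with respect to the possible rows with at most $L$ non-zero entries and the differences of two coordinates. By Lemma 2.7(1) there are $e^{O(L^2)}$ patterns. For a fixed space $K$, summing over the distinguished entry bounds the probability for one random row $X$ by
\[
\frac{p}{1-p}\,\mathbb{E}\,\#\{(v,a):a\in\cZ,\ v\mbox{ in a small class},\ X+ae_v\perp K\}\leq C\theta^4 .
\]
Indeed, $X$ and $a$ determine the class of $v$. The rows are independent, and there are $e^{o(u)}$ choices of $Y$. The expected number of tuples is therefore at most
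\[
N^u2^ue^{o(u)}(C\theta^4)^{u/2}=o\bigl((\theta N/2)^u\bigr).
\]
Markov's inequality completes the proof. \qed

\head{Corollary 4.2}
Whp the following holds for all $\lambda\notin\cE_\ell$ and $|Y|\leq N^{1-\eps/3}$. If a subspace of $S_\lambda(G,Y)$ vanishes on at least $\delta^2N$ junctions, it has a subspace of codimension at most $\theta^{-4}$ with no extended vector.

\head{Proof}
Suppose the space contains an extended vector. A generic vector $\phi$ in it is extended, and its zeros and equalities between entries are shared by the whole space. By Lemma 2.4(2) and Proposition 2.2(4), $\phi$ has at least $c\delta^2N/L^3\geq\theta N$ boundary zeros. Pass to the hyperplane vanishing on the level set given by Lemma 4.1. This adds at least $\theta^4N$ common zeros, so the step can be repeated at most $\theta^{-4}$ times. \qed
\par\medskip

The next lemma says that randomly sampled equalities can replace missing equations, one for one. It is similar in spirit to the pinning arguments used for the rank of sparse matrices \cite{CO}.

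\head{Lemma 4.3}
Whp $G$ has the following property. Let $(G',Y)$ be admissible, $3|Y|\leq N^{1-\eps/3}$ and $\lambda\notin\cE_\ell$. Let $U\subset J\setminus D$ satisfy $\nu(U)\geq\delta/2$, and let $z\mapsto\bar z$ be a map from $U$ to itself taking $r$ values. Sample $z_1,\dots,z_b$ independently from $\nu$, where $b\geq|Y|$. With probability at least $\{(1-o(1))\nu(U)\}^b$, all samples lie in $U$ and
\[
K=\{\chi\in S_\lambda(G',Y):\chi(z_i)=\chi(\bar z_i),\ i=1,\dots,b\}
\]
satisfies $\dim K/M_\lambda\leq r+\theta^{-4}$. The error $o(1)$ is uniform.

\head{Proof}
A vector of $W_\lambda(G')$ vanishing on $Y$ vanishes at both ends of each deleted edge, so it lies in $W_\lambda$. By (\ref{dim}) and Proposition 3.4(1), $\dim S_\lambda(G',Y)/M_\lambda\leq|Y|+L^2$. Impose the equalities one at a time. They all hold on $M_\lambda$.

Suppose the current space satisfies $\chi(z)=\chi(\bar z)$ identically for at least $\delta^2N$ vertices $z\in U$. Then a subspace of codimension at most $r$ vanishes on these vertices. Its sources with respect to $G$ lie in a set of size at most $3|Y|$. Corollary 4.2 and Lemma 2.6 show that the desired dimension bound already holds, and the next sample only has to lie in $U$.

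Otherwise these vertices have measure $O(L\delta^2)=o(\nu(U))$. The next sample then lies in $U$ and lowers the dimension with probability $(1-o(1))\nu(U)$. After $|Y|$ such steps the dimension modulo $M_\lambda$ is at most $L^2\leq\theta^{-4}$. \qed

\head{Proposition 4.4}
Whp, every extended $\psi\in W_\lambda$ with $\lambda\notin\cE_\ell$ satisfies $\nu(\psi=0)<c_0$.

\head{Proof}
Put $m=\lceil\sqrt N\rceil$. Independently sample $m$ uniform short combs, with set of feet $Y$, and $m$ junctions $z_i$ from $\nu$. Let $H$ be $G$ without the sampled combs. For a vertex $z_0$ put
\[
K(\lambda)=\{\chi\in S_\lambda(H,Y):\chi(z_i)=\chi(z_0),\ i=1,\dots,m\}.
\]
Let $\cX$ consist of the functionals $\chi(y)$ and $((\lambda-A_H)\chi)(y)-g_\tau(\lambda)\chi(y)$, for all $y\in Y$ and all types $\tau$, with denominators cleared. Let $\mathcal{A}$ be the event that the feet are distinct and that, for some $z_0$ and $\lambda$, the following two statements hold. The set $\cX$ has rank at most $1+\theta^{-4}$ on $K(\lambda)$. Some vector in $K(\lambda)$ is nowhere zero on $Y$ and is the restriction of a vector in $W_\lambda$.

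Condition on everything except the types of the sampled combs. By Lemma 2.7(2) there are $\exp(N^{o(1)})$ patterns for such a vector, and each determines all $m$ types. Hence $\PP(\mathcal{A})\leq e^{o(m)}2^{-n_0m}$.

Now suppose $G$ has the properties proved so far and has a counterexample $\psi$. By Proposition 3.4(1), with probability at least $(\eta_0/2)^m$ the feet are distinct, lie in the support of $\psi$, and make $(G,Y)$ admissible. Apply Lemma 4.3 with $r=1$ to the zeros of $\psi$ in $J\setminus D$. Restriction identifies $S_\lambda(G,Y)$ with $S_\lambda(H,Y)$, and $\cX$ annihilates $M_\lambda$. Thus $\PP(\mathcal{A}\mid G)\geq(c_0\eta_0/4)^m$. By (\ref{n0}), such graphs have probability at most $e^{o(m)}2^{-m}$. \qed

\section{Repeated values of eigenvectors}

\subsection{Transfer matrices of links}

Consider a link directed from $y$ to $y'$, with fewer than $\ell$ inner vertices, and let $\lambda\notin\cE_\ell$. Let $v$ follow $y$ and $v'$ precede $y'$ on its path. Eliminating the hanging trees turns the eigenvalue equation into a second order recurrence. It defines an invertible linear map of $\RR^2$,
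\[
T:\ (\psi(y),A_{yv}\psi(v))\longmapsto(\psi(y'),A_{y'v'}\psi(v')),
\]
which is rational in $\lambda$. We also write $T$ for the induced permutation operator on $\ell^2(\RR^2)$, where $\RR^2$ carries the counting measure. For a special link with $j$ of its two leaves at $v_1$, denote the map by $T_j$. The next lemma uses the same phenomenon as the expanders of Margulis \cite{MA} and Gabber and Galil \cite{GG}.

\head{Lemma 5.1}
On $\ell^2(\RR^2\setminus\{0\})$, the norm of $\frac14T_0+\frac12T_1+\frac14T_2$ is an absolute constant $\beta<1$.

\head{Proof}
With $a=\psi(v_1)$ and $b=\psi(v_3)$, the equations on the link read
\[
b=\{(\lambda^2-1)a-\lambda\psi(y)\}-ja,\qquad
\lambda\psi(y')=(\lambda^2-1)b-\{a+(2-j)b\}.
\]
Hence $T_j=P\Gamma_jP'$, where $P,P'$ are invertible and independent of $j$, and
\[
\Gamma_j=\begin{pmatrix}1&2-j\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-j&1\end{pmatrix}.
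\]
The norm therefore does not depend on $\lambda$. If it were $1$, there would be a sequence of unit vectors asymptotically invariant under
\[
B_1=\Gamma_0^{-1}\Gamma_1=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad
B_2=\Gamma_0^{-1}\Gamma_2=\begin{pmatrix}5&-2\\-2&1\end{pmatrix}.
\]
These matrices are hyperbolic, and their four eigenlines are distinct. Partition $\RR^2\setminus\{0\}$ into cones $F_1,F_2$, where $F_i$ avoids a conical neighborhood of the eigenlines of $B_i$. For large $k$ the sets $F_i$, $B_i^kF_i$, $B_i^{2k}F_i$ are disjoint. Our unit vectors would have squared norm at most $1/3+o(1)$ on each $F_i$, which is impossible. \qed

\subsection{The size of level sets}

For a vector $\psi$ and $v\in J$, put $\pi(v)=\nu\{w\in J:\psi(w)=\psi(v)\}$.

\head{Proposition 5.2}
Whp, every extended $\psi\in W_\lambda$ with $\lambda\notin\cE_\ell$ satisfies
\[
\nu\{v:\pi(v)\geq N^{\eps-1}\}<\delta .
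\]

\head{Proof}
Suppose that $\psi$ is a counterexample. Let $\pi_*$ be the largest number with $\nu(\pi\geq\pi_*)\geq\delta$. Then $\pi_*\geq N^{\eps-1}$ and $\nu(\pi>\pi_*)<\delta$. Put $U=\{\pi\geq\pi_*\}\setminus D$, and let $r$ be the number of values of $\psi$ on $U$. Since $\nu(D)=o(\delta)$,
\begin{equation}\label{cost}
r\leq N^{1-\eps},\qquad \nu(U)\geq(1-o(1))\,r\pi_* .
\end{equation}
The pair $(r,\pi_*)$ has polynomially many possible values. We fix it, define an auxiliary event $\mathcal{B}$, and estimate its probability from both sides.

\medskip\noindent
{\it (1) The auxiliary event.}
Put $m=\lceil L^2\rceil$, $h=\lceil N^{1-\eps/2}\rceil$ and $b=h(m+1)$. Sample $z_1,\dots,z_b$ independently from $\nu$. Independently, sample $h$ non-backtracking walks $y_0,e_1,y_1,\dots,e_m,y_m$ on the multigraph of junctions and links, each starting with a uniform directed link. The transition matrix on directed links is doubly stochastic. Thus every $e_i$ is uniform and every $y_i$ has law $\nu$. We call $y_1,\dots,y_{m-1}$ the {\it middle} junctions.

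For a set $I$ of indices of walks, let $Y$ be the set of their junctions. Let $G'$ be obtained by deleting the first and last edge of every link on these walks. For $\chi\in S_\lambda(G',Y)$ put $f=(\lambda-A_{G'})\chi$. We call $(\chi|_Y,f|_Y)$ the {\it boundary data}. Along a walk define
\[
w_0^+=f(y_0),\qquad (x_i,w_i^-)=T_{e_i}(\chi(y_{i-1}),w_{i-1}^+),\qquad w_i^+=f(y_i)-w_i^- .
\]
The walk is {\it consistent} with $\chi$ if $x_i=\chi(y_i)$ for all $i$ and $w_m^+=0$. Put $I'=\{i\in I:i\leq(1-L^{-5})h\}$.

Let $\mathcal{B}$ be the event that there exist $I$, vertices $\bar z_1,\dots,\bar z_b$ taking at most $r$ values, $\lambda\notin\cE_\ell$, and a vector $\chi$ in
\[
K(\lambda)=\{\chi\in S_\lambda(G',Y):\chi(z_i)=\chi(\bar z_i),\ i=1,\dots,b\}
\]
such that the following hold.
\begin{itemize}
\item[(a)] $|I|\geq(1-L^{-10})h$. The junctions on the walks in $I$ are all distinct and pairwise non-adjacent in $G'$. Their links have fewer than $\ell$ inner vertices.
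\item[(b)] The boundary data have rank at most $r+\theta^{-4}$ on $K(\lambda)$.
\item[(c)] Every walk in $I$ is consistent with $\chi$.
\item[(d)] For each $i\in I'$, among the middle junctions of the walks in $I$ with index at least $i$, each value of $\chi$ has frequency at most $(1+1/L)\pi_*$.
\item[(e)] The walks in $I'$ traverse at least $c_0hm/2$ special links starting at a junction where $\chi\neq0$.
\end{itemize}

\noindent
{\it (2) Lower bound.}
Fix a graph $G$ with the properties proved so far and a counterexample $\psi$ with parameters $(r,\pi_*)$. Put $s=\lceil L^{0.5}\rceil$. Discard a walk if one of its junctions lies in $D\cup\{\pi>\pi_*\}$, or within distance $\ell$ of a junction of another walk. Also discard it if ${\rm dist}(y_i,y_j)\leq\ell$ for some $j>i+s$. Let $I$ index the remaining walks.

The first two reasons have probability $O(m\delta)+N^{-\eps/2+o(1)}$. For the third, note that $s$ consecutive links with ends outside $D$ lie in a ball which is a tree. Given $e_{i+1}$, the probability of avoiding $D$ during these steps and reaching a prescribed directed link $e_{i+s}$ is at most $2^{1-s}$. Double stochasticity preserves this bound at later times. The third reason thus adds at most $m^2L^{\ell+2}2^{1-s}$. By Markov's inequality, $|I|\geq(1-L^{-10})h$ with probability $1-o(1)$.

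The pair $(G',Y)$ is admissible. Indeed, two junctions at most $s$ steps apart on a remaining walk are distinct, and the only possible path of length at most $\ell$ between them follows the walk and has been cut. Hence the vertices of $Y$ are at mutual distance more than $\ell$ in $G'$. Each keeps a core edge, from which a non-backtracking path in the core continues for $\ell$ steps inside $G'$. The remaining requirements, and (a), follow from Lemma 2.4(3).

Let $\chi$ be $\psi$ set to zero on the inner vertices of the cut links. Then $\chi\in S_\lambda(G',Y)$ and (c) holds. Every level set meeting $Y$ has measure at most $\pi_*$, and $L^{-5}h\pi_*\geq N^{\eps/3}$. Chernoff's bound for the independent walks, with a union bound over level sets and $i$, gives (d) with probability $1-o(1)$. Discarding walks increases the frequencies by a factor at most $1+O(L^{-5})$. By Propositions 2.2(3) and 4.4, a proportion at least $c_0$ of the directed links are special and start where $\psi\neq0$. Hence (e) also holds with probability $1-o(1)$.

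Finally apply Lemma 4.3, with $\bar z$ a representative of the level set of $z$ in $U$. By (\ref{cost}),
\begin{equation}\label{lower}
\PP(\mathcal{B}\mid G)\geq e^{-o(hm)}(r\pi_*)^b .
\end{equation}

\medskip\noindent
{\it (3) Upper bound.}
Now $G$ is random again. There are at most $2^hN^rr^b=e^{o(hm)}r^b$ choices of $I$ and $(\bar z_i)$. Fix one, ignore the walks outside $I$, and restrict to (a).

Consider two operations on the graph and the walks. The first permutes the middle junctions among their positions. The links keep their positions and weights, and each junction keeps its edges in $G'$. The second moves leaves between $v_1$ and $v_3$ within the special links on the walks. By (a), these operations produce simple graphs. They preserve the number of edges of each weight and all degrees in the core. Hence they preserve the probability of the graph, the measure $\nu$, and the joint probability of the walks.

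Condition on the orbit under these operations and on $(z_i)$. The middle junctions are then in uniformly random order, and the movable leaves choose their positions independently and uniformly. The spaces $K(\lambda)$, $\lambda\notin\cE_\ell$, are fixed by the conditioning, because their vectors vanish on the inner vertices of the cut links.

Let $\cX$ consist of the functionals $\chi(y)$ and $\chi(y)-\chi(y')$ for $y,y'\in Y$, and of those expressing consistency for every possible single walk in the orbit, with denominators cleared. They depend only on the boundary data, and $|\cX|\leq e^{O(mL)}$. For each arrangement, the pattern of $\chi$ decides (c), (d) and (e). By (b) and Lemma 2.7(2), it suffices to consider $\exp(N^{1-\eps+o(1)})=e^{o(h)}$ fixed pairs $(\lambda,\chi)$.

Fix such a pair and reveal the walks of $I'$ in order. Before a given walk, let $Y'$ be the set of middle junctions not yet used. If $Y'$ violates the bound in (d), we stop. Otherwise define an operator on $\ell^2(\RR^2)$ by
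\[
Q\,{\bf 1}_{(x,w)}=\frac{1}{|Y'|-m}\sum_{y\in Y':\ \chi(y)=x}{\bf 1}_{(x,\,f(y)-w)} .
\]
It preserves each line with fixed $x$, and on that line it is a sum of reflections. Thus $\|Q\|\leq(1+o(1))\pi_*$. For a non-special link put $\widetilde T_e=T_e$. For a special link let $\widetilde T_e$ fix ${\bf 1}_{(0,0)}$ and act as $\beta^{-1}(\frac14T_0+\frac12T_1+\frac14T_2)$ on its orthogonal complement. These operators have non-negative entries, and $\|\widetilde T_e\|\leq1$ by Lemma 5.1.

Let $a$ be the number of links of this walk counted in (e). Summing over its middle junctions and leaf positions gives
\begin{align*}
\mathbb{E}\bigl[\beta^{-a}{\bf 1}_{\rm consistent}\mid{\rm past}\bigr]
&\leq\bigl\langle{\bf 1}_{(\chi(y_m),f(y_m))},\,
\widetilde T_{e_m}Q\cdots Q\widetilde T_{e_1}{\bf 1}_{(\chi(y_0),f(y_0))}\bigr\rangle\\
&\leq\{(1+o(1))\pi_*\}^{m-1}.
\end{align*}
We multiply these estimates over $I'$ and use (e). The probability of (c), (d) and (e) together is at most
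\[
e^{o(hm)}\pi_*^{(m-1)|I'|}\beta^{c_0hm/2}\leq e^{o(hm)}\pi_*^b\,\beta^{c_0hm/2}.
\]
Here we used $\pi_*\geq1/N$ and $b-(m-1)|I'|\leq2h+2L^{-5}hm=o(hm/L)$. Therefore
\begin{equation}\label{upper}
\PP(\mathcal{B})\leq e^{o(hm)}(r\pi_*)^b\beta^{c_0hm/2}.
\end{equation}

By (\ref{lower}) and (\ref{upper}), the graphs considered in step (2) have probability at most $e^{-chm}$. Summing over $(r,\pi_*)$ completes the proof. \qed

\section{Eigenvalue degeneracy at bounded mean degree}

\head{Proof of Theorem 1.1}
We first prove (2). The claim about supports is Lemma 2.4(1). By Proposition 3.4(2), it remains to exclude
\begin{equation}\label{bad}
\dim W_\lambda/M_\lambda\geq2\quad\mbox{for some }\lambda\notin\cE_\ell .
\end{equation}

\noindent
{\it (1) Planting vertices.}
Let $R$ be the set of the last $\lfloor N^{1/3}\rfloor$ vertices and put $G_0=G-R$. Whp $R$ spans no edge, so we may suppress all edges inside $R$. For $N-N'\leq N^{1/3}$, the laws of $G(N',d/N)$ and $G(N',d/N')$ are at total variation distance $o(1)$. Thus the preceding results also apply after deleting a fixed subset of $R$.

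Let $B$ be the set of junctions of $G_0$. Then $B\subset J$, and $|B|\geq cN$ whp. Put $n_2=\lceil\gamma\log_2N\rceil$, and let $B'$ be the set of vertices whose component in $G_0$, rooted at that vertex, is a comb of order $n_2$. The expected number $E$ of such vertices of a given type does not depend on the type, and $E\geq Ne^{-Cn_2}$. We fix $\gamma\in(0,1/10)$ so small that $E\geq N^{0.99}$, and we set $\eps=\gamma/2$. The usual count of pairs of tree components bounds the variance by $O(LE+L^2E^2/N)$. By Chebyshev's inequality, whp every type occurs $(1+o(1))E$ times.

Put $k=\lceil2L^{0.8}\rceil$. A vertex of $R$ is a {\it hub} if it has exactly $k$ neighbors in $B$, one in $B'$ and no others, all with weight $1$. Given $G_0$, the rows of $R$ are independent, and each is a hub with probability $\varpi\geq N^{-0.02}$. Its neighbors are then a uniform $k$-subset $X$ of $B$ and an independent uniform root in $B'$.

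Condition the last $h_0=\lceil L^3\rceil$ vertices to be hubs, and call them {\it planted}. After a random relabeling of $R$, this changes the law of $G$ by at most the total variation distance between ${\rm Bin}(|R|,\varpi)$ and $h_0+{\rm Bin}(|R|-h_0,\varpi)$. This distance is $o(1)$, so we may work with the planted model. Let $G_1$ be $G$ without the planted hubs. Whp each planted hub is the only vertex of $R$ adjacent to its comb. Whp its set $X$ also avoids the set $D$ defined for $G_1$. We assume both properties below.

\medskip\noindent
{\it (2) One linear condition.}
Call a vector {\it spread} if all but $C\delta N$ vertices of $B$ carry a value which occurs at most $CN^\eps$ times on $B$. Since $\nu(v)\geq c/N$ on $J$, Proposition 5.2 shows that whp all extended eigenvectors of $G$ with $\lambda\notin\cE_\ell$ are spread. For a fixed spread vector $\psi$,
\begin{equation}\label{small}
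\PP\Bigl(\sum_{v\in X}\psi(v)=0\Bigr)\leq(C\delta)^k+CkN^{\eps-1}=N^{\eps-1+o(1)}.
\end{equation}
Indeed, either all members of $X$ are exceptional, or one is not exceptional and its value is prescribed by the others.

\medskip\noindent
{\it (3) The case where $W_\lambda$ is non-zero at a planted hub.}
Suppose (\ref{bad}) holds and $\phi\in W_\lambda$ is non-zero at the planted hub $y$. For $\chi\in W_\lambda(G-y)$, the vector $(A-\lambda)\chi$ is supported at $y$ and orthogonal to $\phi$, so it is zero. Hence $W_\lambda(G-y)$ is the hyperplane of $W_\lambda$ vanishing at $y$, and the row of $y$ annihilates it. By (\ref{bad}) this hyperplane contains an extended vector, which is spread.

Condition on $G-y$. For each of its at most $N$ eigenvalues whose eigenspace contains a spread vector, choose one such vector. It vanishes on all isolated combs by Lemma 3.2(1). So the set $X$ of $y$ must satisfy the equation in (\ref{small}). Now condition also on $X$. By Lemma 3.2(2), at most one type of comb puts $y$ in the support of $W_\lambda$, and that type is chosen with probability at most $2N^{-\gamma}$. This case therefore has probability at most
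\[
o(1)+h_0\cdot N\cdot N^{\eps-1+o(1)}\cdot2N^{-\gamma}=o(1).
\]

\noindent
{\it (4) The case where $W_\lambda$ vanishes at all planted hubs.}
Let $X_1,\dots,X_{h_0}$ be the sets of the planted hubs, and put
\[
K_i=\Bigl\{\chi\in W_\lambda(G_1):\sum_{v\in X_j}\chi(v)=0\mbox{ for }j\leq i\Bigr\}.
\]
Each $K_i$ contains $W_\lambda$, and hence a spread vector. By Lemma 2.4(3), it also contains all molecular states of $G_1$ with eigenvalue $\lambda$. Proposition 3.4(1) for $G_1$ shows that the dimension drops at most $L^2$ times. So $K_i=K_{i-1}$ for at least two indices $i$.

Condition on $G_1$, fix one of its eigenvalues, and reveal the sets $X_i$ in order. By (\ref{small}), the event that $K_{i-1}$ contains a spread vector and equals $K_i$ has conditional probability at most $N^{\eps-1+o(1)}$. This case therefore has probability at most $o(1)+Nh_0^2N^{2\eps-2+o(1)}=o(1)$.

\medskip
We have excluded (\ref{bad}) in each of the two ranges of $\lambda$. Since $0\in\cE$, this proves (2), and also (1) for $\lambda\notin\cE$. Each of the finitely many $\lambda\in\cE$ is an eigenvalue of a fixed tree with unit weights \cite{S1}. Whp that tree occurs as a component of $G$ and supplies a molecular state. \qed

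\head{Proof of Corollary 1.2}
Fix $\lambda\in\mathbb{A}$. We recall L\"uck's argument \cite{LU} that $\dim W_\lambda/N\to\mu(\{\lambda\})$. Let $F$ be the minimal polynomial of $\lambda$. The product of the non-zero eigenvalues of $F(A)$ is a non-zero integer. Whp ${\rm tr}A^2\leq CN$, so the sum of $\log^+|F|$ over the spectrum of $A$ is $O(N)$. Hence only $O(N/\log(1/a))$ eigenvalues $x$ satisfy $0<|x-\lambda|<a$, for small $a$. The claim follows from weak convergence to $\mu$.

Now fix $r\geq r_0$ and count eigenvalues with multiplicity. There are $(\mu(\cE_r)+o(1))N$ of them in $\cE_r$, and at most $|\cE_r|$ of these are simple. By Theorem 1.1, a multiple eigenvalue $\lambda\notin\cE_r$ satisfies $\dim W_\lambda\leq2\dim M_\lambda$. These spaces $M_\lambda$ are mutually orthogonal and are supported on the union of the clusters of size more than $r$. By Lemma 2.3 this union has expected size at most $Ce^{-cr}N$. Letting $r\to\infty$ gives the limit. For $\zeta=1$ it is positive because $\mu$ has a continuous part \cite{BSV}. \qed

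\section{Discussion}

For continuous weights, all degeneracy sits at the origin \cite{SH}. For the discrete weights considered here and fixed $d>1$, it sits at the eigenvalues of molecular states. Two points remain undecided within this model. We have not excluded that some $\lambda\notin\cE_\ell$ has molecular states together with one additional extended eigenvector, and we have not described the eigenspaces for the finite set $\cE$. It would also be interesting to treat $d=1$, weights which are not integers, and random regular graphs of fixed degree, which have no pendant trees.

\end{document}
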